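\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\tE}{\widetilde{\mathbb E}}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A direct proof of the capacity formula for treelike neural networks with generic activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stojnic characterized the memory capacity of treelike committee machines by a hierarchical Gaussian formula, derived within his fully lifted random duality theory. We prove the formula directly, in variational form, for exact memorization at every fixed width and in the wide limit. Two Gaussian integrations by parts replace the theory of ultrametric overlap arrays. A random hyperplane section and Jensen's inequality replace the cavity computation on the sphere. The only result taken from spin glass theory is the standard description of a tilted Ruelle cascade.
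\end{abstract}

\noindent{\bf Index Terms: Treelike committee machines; Capacity; Wide hidden layer; Ruelle cascades.}

\section{Introduction}

A single neuron with $n$ inputs can store about $2n$ random labelled patterns \cite{Wendel,Cover}. With a hidden layer the storage problem is no longer convex, and the constant is much harder to find. For treelike networks, Stojnic \cite[Theorem 2]{Sto} characterized it by the sign of a nested Gaussian integral, and then passed to the limit of a wide hidden layer. His argument assumes the framework of fully lifted random duality theory (fl RDT) \cite{StoRDT}. We give a proof that uses nothing from that theory.

\subsection{Treelike architecture}

There are $d$ hidden neurons, each with its own block of $N=n/d$ inputs. The weights $\sigma=(\sigma_1,\dots,\sigma_d)$ are unit vectors of $\R^N$. The $i$-th pattern $X_i=(X_{i1},\dots,X_{id})$ produces the preactivations
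\[
X_i\sigma=(X_{ij}\cdot\sigma_j)_{j\le d}\in\R^d .
\]
Fix an activation $f$ and output weights $w\in\R^d$. Patterns $X_1,\dots,X_m$ with labels $y_i=\pm1$ are \emph{memorized} if some $\sigma$ satisfies
\begin{equation}\label{mem}
X_i\sigma\in K_i\quad\text{for all }i\le m,\qquad K_i=\Big\{x\in\R^d:\ y_i\sum_jw_jf(x_j)>0\Big\}.
\end{equation}

\subsection{Assumptions on the network and the data}\label{sec:ass}

\noindent\textbf{\emph{Data:}} The $X_{ij}$ are independent standard Gaussian vectors. The width $d$ is fixed, $n\to\infty$, and $m/n\to\alpha\in(0,\infty)$. The labels are iid and independent of the patterns. Constant labels, as in \cite{Sto}, are allowed.

\noindent\textbf{\emph{Network:}} Until Section \ref{sec:wide} we only use that the $K_i$ are iid copies of a random Borel set $K$ with finitely many values and
\[
\emptyset\neq K\subset\overline{\operatorname{int}K}.
\]
This covers every continuous $f$ for which the labels can be produced at all, and step activations. For the ReLU, quadratic, erf and tanh networks of \cite{Sto}, it also covers ``$\ge0$'' in place of ``$>0$'' in \eqref{mem}. We write $\cG$ for any group, possibly trivial, of signed coordinate permutations that preserves the law of $K$.

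\subsection{Relation to prior work}

\underline{\emph{Replica methods:}} Following Gardner \cite{Gardner}, the wide treelike capacity was predicted with one step of replica symmetry breaking in \cite{BMZ,ZP}, and with full breaking in \cite{AMZ}.

\underline{\emph{A single neuron:}} The convex case was settled in \cite{ST}. The closest work to ours is \cite{OAI}, which proves Theorem \ref{thm:free} below for $d=1$ and a bounded continuous potential. Its proof goes through the Ghirlanda--Guerra identities, the Dovbysh--Sudakov representation, and Panchenko's ultrametricity and synchronization theorems. Its lower bound also needs a two-pattern removal and a spherical integration identity to identify the cavity field. Thresholds for the negative perceptron are obtained in \cite{OAIjam,AL}. Chen and Mourrat \cite{CM} develop a Hamilton--Jacobi approach and survey further recent results, including one for random potentials. Our comparison of proofs is with \cite{OAI}. We know of no earlier unconditional proof of the treelike formula.

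\underline{\emph{Ideas that we reuse:}} The upper bound follows Mourrat's contact point argument \cite{Mourrat}, as adapted to perceptrons in \cite{OAI}. That paper also has the order property of Lemma \ref{lem:order} and the usual polynomial approximation behind Lemma \ref{lem:cont}. The lower bound telescopes as in \cite{ASS}. Engler and Ko \cite{EK}, building on a cascade conditioning estimate that they credit to earlier work, show that the cascade field synchronizes overlaps with no further perturbation. Lemma \ref{lem:sync} is a statement of this kind, and we claim no priority for it. Its proof is related to the identities of \cite{GG} and to the covariance bounds of stochastic localization \cite{Eldan}. We compare spheres with Gaussians as in \cite{Tal}, obtain uniqueness from differentiability as in \cite{PanDiff}, and use Kashin's decomposition \cite{LV}.

\subsubsection{Contributions}

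\underline{\emph{Key results:}} \textbf{\emph{(i)}} Theorem \ref{thm:main} gives the sharp threshold for \eqref{mem} at every width. Corollary \ref{cor:rdt} puts it in the form of \cite[Theorem 2]{Sto}. \textbf{\emph{(ii)}} Theorem \ref{thm:wide} gives the wide limit, including the exchange of $d\to\infty$ with the optimization. \textbf{\emph{(iii)}} The simplification lies in Lemma \ref{lem:sync} and inequality \eqref{section}. Together they replace all the tools of \cite{OAI} listed above under ``A single neuron''.

\underline{\emph{How the statement is read:}} Theorem 2 of \cite{Sto} does not say which lifting level or which stationary point to take. We optimize over all levels and parameters. We exclude the critical density itself. The use of one set of parameters for all neurons, which \cite{Sto} attributes to symmetry, is proved whenever $\cG$ is transitive. Section \ref{sec:rdt} shows why these three qualifications are needed. We do not certify the numerical values in \cite{Sto}.

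\section{Mathematical formalism}

Operations on vectors of $\R^d$ are coordinatewise, and $Z$ denotes a standard Gaussian. Take exponents $0\le c_1\le\dots\le c_r$, vectors $0=p_0\le\dots\le p_r=\mathbf 1$ in $\R^d$, and a terminal function $u_r$. The basic \emph{recursion} is
\begin{equation}\label{rec}
u_{k-1}(x)=\frac1{c_k}\log\E\exp\Big(c_k\,u_k\big(x+\sqrt{p_k-p_{k-1}}\,Z\big)\Big),
\end{equation}
read as a plain expectation if $c_k=0$. Its \emph{value} is $u_0(0)$. The value is nondecreasing and convex in $u_r$. It is nondecreasing and continuous in the exponents.

A \emph{parameter} is a triple $\theta=(c,p,L)$, with any $r$ and with $L\in(0,\infty)^d$. Put $|x|_L^2=\sum_jx_j^2/L_j$ and let $\dist_L$ be the associated distance. Define
\begin{gather*}
U(\theta)=U_K(\theta)=-\E_K\,u_0(0)\quad\text{for}\quad u_r=-\tfrac12\dist_L(\cdot,K)^2,\\
D_j(t)=L_j+\sum_kc_k\,\big|[p_{k-1,j},p_{k,j}]\cap[t,1]\big|,\qquad
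W_j=\frac12\int_0^1\frac{dt}{D_j(t)},\qquad W(\theta)=\frac1d\sum_jW_j .
\end{gather*}
The capacity will turn out to be
\begin{equation}\label{cap}
\boxed{\ \alpha_c(d)=\inf_\theta\frac{W(\theta)}{U(\theta)}\ }
\end{equation}
Multiplying $(c,L)$ by a constant divides both $U$ and $W$ by that constant. We call $\theta$ \emph{invariant} if $(p_{\cdot,j},L_j)$ depends only on the $\cG$-orbit of $j$, and \emph{common} if it does not depend on $j$.

Set $L^{(k)}=(D_j(p_{k,j}))_j$. Completing the square in \eqref{rec} gives, for $k\le l$,
\begin{equation}\label{quad}
u_l=-\tfrac12|\cdot-b|_{L^{(l)}}^2\quad\Longrightarrow\quad
u_k=-\tfrac12|\cdot-b|^2_{L^{(k)}}-\frac12\sum_j\int_{p_{k,j}}^{p_{l,j}}\frac{dt}{D_j(t)} .
\end{equation}

\subsection{The associated free energy}

A \emph{potential} is a possibly random function $\phi:\R^d\to(-\infty,0]$ such that $|\phi(0)|\le A$ and $|\phi(x)-\phi(x')|\le A(1+|x|+|x'|)|x-x'|$ for a deterministic $A$. The main example is $-\frac\beta2\dist(\cdot,K)^2$. Let $\phi_i$ be iid copies of $\phi$, independent of the patterns, and set
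\[
H(\sigma)=\sum_{i\le m}\phi_i(X_i\sigma),\qquad \cZ=\int e^{H(\sigma)}d\sigma ,
\]
where $d\sigma$ is the uniform probability on the product of spheres.

By Jensen's inequality, inserting pattern $i$ changes $\log\cZ$ by an amount between $0$ and the average of $\phi_i(X_i\sigma)$ under the Gibbs measure without that pattern. So $\E\log\cZ$ changes by $O(1)$. Also, the martingale differences of $\log\cZ$ along the patterns are bounded above and have bounded conditional variances. This holds with or without conditioning on the $\phi_i$. Hence
\begin{equation}\label{conc}
\Var(\log\cZ)\le Cm,\qquad r\log\E_X\cZ^{1/r}\le\E_X\log\cZ+Cm/r\quad(r\ge1).
\end{equation}

\section{Network memorization through Ruelle cascades}

\subsection{Basics of cascades}

Fix $r\ge2$ and put $\zeta_k=k/r$. Let $\omega_1,\dots,\omega_r$ be independent random elements, and let $Y=Y_r$ be a function of them with $\E|Y|+\E e^Y<\infty$. Define $Y_{k-1}=\zeta_k^{-1}\log\E_{\omega_k}e^{\zeta_kY_k}$. Let $\tE$ be the expectation under the \emph{tilted law}, whose density is
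\begin{equation}\label{tilt}
\exp\sum_{k=1}^r\zeta_k(Y_k-Y_{k-1})=\exp\Big(Y-\frac1r\sum_{k=0}^{r-1}Y_k\Big).
\end{equation}
Write $\tE_k$ for its conditional expectation given $\omega_1,\dots,\omega_k$.

Consider the tree with leaves $\tau\in\mathbb N^{r-1}$. Independently for each vertex of depth $k-1$, give its children the points of a Poisson process of intensity $\zeta_kx^{-1-\zeta_k}dx$. The Ruelle weights $v_\tau$ are the products along branches, normalized to sum to one. Attach an independent copy of $\omega_k$ to every vertex of depth $k<r$. A pair $(\tau,\omega_r)$ then determines a string $(\omega_1,\dots,\omega_r)$. Let $\la\cdot\ra_0$ average over such pairs with respect to $v\otimes\operatorname{law}(\omega_r)$, and let $\la\cdot\ra$ be this average reweighted by $e^Y$. Independent samples are called replicas. The depth of the last common ancestor of two leaves is $\tau\wedge\tau'$.

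\begin{theorem}[{\cite{BS,PT}; see \cite[Chapters 2 and 4]{PanBook}}]\label{thm:rpc}
We have $\E\log\la e^Y\ra_0=Y_0$. The array of depths $\tau^l\wedge\tau^{l'}$ has the same law under $\E\la\cdot\ra$ as under $\E\la\cdot\ra_0$, and $\tau\wedge\tau'$ is uniform on $\{0,\dots,r-1\}$. Under $\E\la\cdot\ra$, given $\tau\wedge\tau'=k$, the two strings have the tilted law, agree up to index $k$, and are conditionally independent afterwards.
\end{theorem}

All our approximations rest on the next observation.

\begin{lemma}\label{lem:cont}
Given $A,\eps>0$, there is a polynomial $P$ such that $|\E\log\la e^Y\ra-\E P(\la e^Y\ra)|\le\eps$ for every random probability measure $\la\cdot\ra$ and every random function $Y\le0$ with $\E\la Y^2\ra\le A$.
\end{lemma}
\begin{proof}
Since $|\log\la e^Y\ra|\le\la|Y|\ra$, replacing $\log$ by $\max(\log,-B)$ costs at most $A/B$. Approximate the latter function uniformly on $[0,1]$.
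\end{proof}

Under such a moment bound, $\E\log\la e^Y\ra$ therefore depends continuously on the joint laws of $Y$ at finitely many replicas. The modulus involves neither $r$ nor any dimension. A recursion \eqref{rec} with rational exponents in $(0,1]$ fits Theorem \ref{thm:rpc} after merging equal exponents and inserting levels of zero variance. By continuity and rescaling, the same stability holds uniformly over all recursions with exponents in a fixed interval $[0,M]$.

Let $\cQ$ be the set of nondecreasing paths $q:[0,1)\to[0,1]^d$. It is compact in $L^1$. A \emph{grid path} has the form $q(u)=q_{\lfloor ru\rfloor}$ with $q_0=0$, and we put $q_r=\mathbf1$. For a grid path, let $V_\phi(q)$ be the value of \eqref{rec} with $c_k=\zeta_k$, $p_k=q_k$ and $u_r=\phi$. Refining the grid does not change it. By Theorem \ref{thm:rpc},
\[
V_\phi(q)=\E\log\la e^{\phi(g)}\ra_0,\qquad g=\sum_{k\le r}\sqrt{q_k-q_{k-1}}\,\omega_k,
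\]
with standard Gaussian $\omega_k\in\R^d$. The coordinate $g_j$ has variance one, and covariance $q_{\tau\wedge\tau',j}$ between distinct replicas. By Lemma \ref{lem:cont}, $V_\phi$ extends continuously to $\cQ$. Define $V=\E_\phi V_\phi$ and
\[
D_{q_j}(t)=1-\int_0^1\max(q_j(u),t)\,du,\qquad
S_L(q)=\frac1{2d}\sum_j\int_0^1\Big(\frac1{L+D_{q_j}(t)}-\frac1{L+1-t}\Big)dt .
\]
For scalar $L>0$ the function $S_L$ is continuous. As $L\downarrow0$ it increases to $S:=S_0\in[0,\infty]$.

Any recursion with exponents in $[0,1]$ and terminal function $\phi$ has value $V_\phi(q)$, where $q=p_k$ on $[c_k,c_{k+1})$, with $c_0=0$ and $c_{r+1}=1$. In that case $D_j=L_j+D_{q_j}$. In particular, \eqref{quad} gives
\begin{equation}\label{Vquad}
V_\phi(q)=-\frac12\sum_j\int_0^1\frac{dt}{L_j+D_{q_j}(t)}\qquad\text{for }\phi=-\tfrac12|\cdot|_L^2 .
\end{equation}
Lowering $q$ lowers $S$. So $\alpha V(q)+S(q)$ is always a limit of values at grid paths with all $q_{r-1,j}<1$, and these can be taken invariant if $q$ is.

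For a grid path put $T_{k,j}(q)=1-\frac1r\sum_{l=k}^{r-1}q_{l,j}\in[0,1]$.

\begin{lemma}\label{lem:order}
If $T_{k,j}(q')\le T_{k,j}(q)$ for all $k\ge1$ and all $j$, then $V_\phi(q')\le V_\phi(q)$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:cont} we may take $\phi$ smooth with bounded derivatives. Gaussian integration by parts and Theorem \ref{thm:rpc} give
\[
\frac{\partial V_\phi}{\partial q_{k,j}}=-\frac12\E\big\la\partial_j\phi(g)\,\partial_j\phi(g')\,1_{\tau\wedge\tau'=k}\big\ra=-\frac1{2r}\tE\big(\tE_k\partial_j\phi(g)\big)^2 .
\]
The last expectation is nonnegative and nondecreasing in $k$. Summation by parts shows that $V_\phi$ does not increase along the segment from $q$ to $q'$.
\end{proof}

\subsection{Synchronizing the network with the cascade}

Condition on the potentials. For $1\le k<r$ and $j\le d$, take numbers $a_{k,j}>0$ and independent standard Gaussian vectors $z_{k,j}\in\R^N$. Put $x_{k,j}=\sum_{l\le k}a_{l,j}z_{l,j}$. Apply Theorem \ref{thm:rpc} to
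\[
\omega_1=(X,z_1),\quad\omega_k=z_k\ \ (1<k<r),\quad\omega_r=\sigma,\qquad Y=H(\sigma)+\sum_jx_{r-1,j}\cdot\sigma_j ,
\]
and write $F_{N,m}(a)=Y_0$. The patterns are thus resampled at each vertex of depth one, and $F_{N,m}(0)=r\log\E_X\cZ^{1/r}$. Let $R_j=\sigma_j\cdot\sigma_j'$ be the overlap of two replicas. Define a grid path $q^a$ by
\[
q^a_{k,j}=\tE\,|\tE_k\sigma_j|^2,\qquad1\le k<r .
\]
This is the mean of $R_j$ given $\tau\wedge\tau'=k$.

\begin{lemma}\label{lem:sync}
We have $\partial F/\partial a_{k,j}=a_{k,j}T_{k,j}(q^a)$. If moreover
\begin{equation}\label{good}
\partial^2F/\partial a_{k,j}^2\le r^{-5}a_{k,j}^2\qquad\text{for all }k,j,
\end{equation}
then $\E\la(R_j-q^a_{\tau\wedge\tau',j})^2\ra\le14/r$ for all $j$.
\end{lemma}
\begin{proof}
Fix a block $j$, drop it from the notation, and write $q=q^a$. All gradients are taken in this block. For $1\le k<r$, $Y_k$ is a function of $(X,x_k)$ alone, and $\nabla Y_k=\tE_k\sigma$. Put
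\[
s_k=\sigma\cdot z_k/a_k,\qquad t_k=\sigma\cdot\nabla Y_k,\qquad\text{so that }\ \tE t_k=q_k .
\]
Let $\psi(X,\sigma,x_1,\dots,x_{r-1})$ be bounded, with bounded gradients in the $x_l$. Integrate by parts in $z_k$ along the unit vector $\sigma$, using \eqref{tilt}:
\begin{equation}\label{ibp}
\tE\,s_k\psi=\tE\Big(1-\frac1r\sum_{l=k}^{r-1}t_l\Big)\psi+\sum_{l=k}^{r-1}\tE\,\sigma\cdot\nabla_{x_l}\psi .
\end{equation}
Since $\partial_{a_k}F=a_k\tE s_k$, the choice $\psi=1$ proves the first claim.

With probability $1/r$ two replicas have $\tau\wedge\tau'=0$, and then they are independent. With variances taken under the tilted law, this gives
\[
\partial_{a_k}^2F=\tfrac12a_k^2\,\E\la(s_k-s_k')^2\ra\ge a_k^2\Var(s_k)/r .
\]
So \eqref{good} implies $\Var(s_k)\le r^{-4}$. For $1\le k\le r-2$, subtract \eqref{ibp} at $k$ from \eqref{ibp} at $k+1$, with $\psi$ centered. If $\Var\psi\le1$, we get
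\begin{equation}\label{key}
\big|\Cov(t_k,\psi)-r\,\tE\,\sigma\cdot\nabla_{x_k}\psi\big|\le2/r .
\end{equation}

First take $\psi=t_{k+1}$, which does not involve $x_k$. Then $t_k$ and $t_{k+1}$ are almost uncorrelated, and
\[
\Var t_k\le\Var(t_{k+1}-t_k)+4/r\le\tE|\tE_{k+1}\sigma-\tE_k\sigma|^2+4/r=q_{k+1}-q_k+4/r .
\]

Next take $\psi=t_k$. Let $C_k$ be the covariance matrix of $\sigma$ under $\tE_k$. Differentiating the recursion twice gives
\[
\nabla^2Y_k=\sum_{l=k+1}^r\zeta_l\,\tE_k(\tE_l\sigma-\tE_{l-1}\sigma)^{\otimes2}\succeq C_k/r .
\]
So \eqref{key} yields $\tE\,\sigma^TC_k\sigma\le\Var t_k+2/r$.

By Theorem \ref{thm:rpc}, the mean of $(R-q_k)^2$ given $\tau\wedge\tau'=k$ is
\[
\tE\,\sigma^TC_k\sigma+\Var t_k\le2(q_{k+1}-q_k)+10/r .
\]
For $k=0$ and $k=r-1$ that mean is at most $1$. Average over $k$.
\end{proof}

\begin{corollary}\label{cor:add}
Suppose $\E\la(R_j-q_{\tau\wedge\tau',j})^2\ra\le B/r$ for a grid path $q$ and all $j$. Let $G_1,\dots,G_l$ be fresh patterns, either common to the whole tree or resampled at each vertex of depth one. For deterministic potentials $\psi_i$ with constant $A$,
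\[
\E\log\Big\la\exp\sum_{i\le l}\psi_i(G_i\sigma)\Big\ra=\sum_{i\le l}V_{\psi_i}(q)+o_r(1).
\]
The error tends to zero as $r\to\infty$, at a rate depending only on $A,B,l,d$.
\end{corollary}
\begin{proof}
Given the replicas, the variables $G_{ij}\cdot\sigma_j$ are standard Gaussians with covariances $R_j$ or $R_j1_{\tau\wedge\tau'\ge1}$. Both are within $O(r^{-1/2})$ of $q_{\tau\wedge\tau',j}$ in $L^2$. The array of depths has the same law as without reweighting. By Lemma \ref{lem:cont}, the left side is within $o_r(1)$ of $\E\log\la\exp\sum_i\psi_i(g_i)\ra_0$, where the $g_i$ are independent copies of the field $g$. The recursion is additive over independent summands.
\end{proof}

\subsection{The limit of the free energy}

\begin{theorem}\label{thm:free}
For every potential, $\frac1n\log\cZ\to\min_{\cQ}(\alpha V+S)$ in $L^2$.
\end{theorem}
\begin{proof}
By \eqref{conc} it suffices to treat $\E\log\cZ$. Put $\lambda=2r^5$.

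\medskip\noindent\textbf{\emph{(i) Lower bound.}} Choose an integer $l\ge\alpha d$. Use $lN$ patterns, but replace each potential by $0$ with probability $1-\alpha d/l$. This changes $\E\log\cZ$ by $o(n)$ and preserves $\alpha V$. So we may assume $\alpha d=l$. We pass from $(N-1,m)$ to $(N,m+l)$, where $m=l(N-1)$, and express both increments through the Gibbs measure at $(N,m)$.

Take fresh patterns $G,G'$, common to the whole tree, and a scalar $L>0$. Restrict each $\sigma_j$ to the hyperplane orthogonal to $h_j=G_j+\sqrt L\,G_j'$. By rotational invariance, the restricted system has free energy $F_{N-1,m}(a)$. By the coarea formula, the uniform probability on the $j$-th section is $\kappa_N^{-1}|h_j|\,\delta(h_j\cdot\sigma_j)\,d\sigma_j$. Here $\kappa_N\sim\sqrt{N/2\pi}$ is the density at zero of one coordinate of $\sigma_j$. The average of this measure over $G'$ has density at most
\[
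\frac{\sqrt{|G_j|^2+LN}}{\kappa_N\sqrt{2\pi L}}\;e^{-(G_j\cdot\sigma_j)^2/2L}.
\]
Moving the average over $G'$ inside the logarithm, by Jensen's inequality, gives
\begin{equation}\label{section}
F_{N-1,m}(a)-F_{N,m}(a)\le\E\log\big\la e^{-|G\sigma|^2/2L}\big\ra+\frac d2\log\Big(1+\frac1L\Big)+o_N(1).
\end{equation}
The right side is the effect of one more pattern with a quadratic potential. If \eqref{good} holds at $(N,m)$, then by Corollary \ref{cor:add} and \eqref{Vquad} it equals $-dS_L(q^a)+o_r(1)+o_N(1)$. The corollary also evaluates the effect of the $l$ new patterns. Averaging over their potentials,
\[
\E F_{N,m+l}(a)-F_{N-1,m}(a)\ge d\min_\cQ(\alpha V+S_L)-o_r(1)-o_N(1).
\]
If \eqref{good} fails, \eqref{section} and Jensen's inequality still bound the left side below by a constant independent of $r$ and $N$.

Draw $a$ uniformly from $[\lambda,2\lambda]^{(r-1)d}$. Since $0\le\partial_{a_{k,j}}F\le2\lambda$, each of the nonnegative derivatives $\partial^2_{a_{k,j}}F$ has mean at most $2$. So \eqref{good} fails with probability at most $2dr^6/\lambda^2=o_r(1)$. Now average the increments and sum them over $N$. By Lemma \ref{lem:sync} and \eqref{conc},
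\[
F_{N,m}(a)\le F_{N,m}(0)+|a|^2/2\le\E_X\log\cZ+Cm/r+|a|^2/2 .
\]
Letting $N\to\infty$ and then $r\to\infty$ gives $\liminf\frac1n\E\log\cZ\ge\min(\alpha V+S_L)$. By compactness, this minimum increases to $\min(\alpha V+S)$ as $L\downarrow0$.

\medskip\noindent\textbf{\emph{(ii) Upper bound.}} Truncating $\phi$ from below increases $\cZ$, so by Lemma \ref{lem:cont} we may assume $\phi$ bounded. Fix a grid path $q$ with all $q_{r-1,j}<1$. Its grid can be refined, so $r$ is as large as we wish. Put $T=T(q)$ and, given the potentials,
\[
\Gamma_m=\max_{a>0}\Big\{F_{N,m}(a)-\sum_{k,j}\big(\tfrac12T_{k,j}a_{k,j}^2-\lambda\log a_{k,j}\big)\Big\}.
\]
Gaussian concentration of $|z_{k,j}|$ gives $F_{N,m}(a)\le\sum_{k,j}(a_{k,j}\sqrt N+\zeta_ka_{k,j}^2/2)$, while $T_{k,j}>\zeta_k$. So the maximum is attained. At a maximizer, the first and second order conditions read
\[
0<\lambda/a_{k,j}^2=T_{k,j}-T_{k,j}(q^a)\le1,\qquad
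\partial^2_{a_{k,j}}F\le T_{k,j}+\lambda/a_{k,j}^2\le2\le r^{-5}a_{k,j}^2 .
\]
Hence Lemma \ref{lem:sync} applies. Removing pattern $m$ multiplies its bound by at most $e^{2\|\phi\|_\infty}$. Corollary \ref{cor:add} and Lemma \ref{lem:order} now give
\[
\Gamma_m-\Gamma_{m-1}\le F_{N,m}(a)-F_{N,m-1}(a)=V_{\phi_m}(q^a)+o_r(1)\le V_{\phi_m}(q)+o_r(1).
\]
Also $\E_X\log\cZ\le F_{N,m}(0)\le F_{N,m}(\mathbf1)\le\Gamma_m+rd$. It remains to show $\Gamma_0\le nS(q)+o(n)$.

For $m=0$ the blocks decouple, so take $d=1$. We may restrict to $|a|=O(\sqrt N)$, where the logarithmic terms contribute at most $O(\log N)$. Set
\[
\Theta_0=1/T_1,\qquad\Theta_k=\Theta_{k-1}+\zeta_ka_k^2/N,\qquad\Theta=\Theta_{r-1}\ge1 .
\]
For $\eta\sim\mathcal N(0,I_N/N)$ we have $\E e^{x\cdot\eta-N(\Theta-1)|\eta|^2/2}=\Theta^{-N/2}e^{|x|^2/2N\Theta}$. Restrict this expectation to $1\le|\eta|^2\le1+N^{-1/2}$, an event whose probability is bounded below. Spherical averages of $e^{x\cdot\eta}$ grow with the radius, so
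\[
\log\int e^{x\cdot\sigma}d\sigma\le\frac{|x|^2}{2N\Theta}+\frac N2(\Theta-1-\log\Theta)+O(\sqrt N).
\]
Running the recursion on this quadratic gives
\[
\frac2N\Big(F_{N,0}(a)-\frac12\sum_kT_ka_k^2\Big)\le\Theta-1-\log\Theta+\sum_{k=1}^{r-1}\frac1{\zeta_k}\Big(\log\frac{\Theta_k}{\Theta_{k-1}}-T_k(\Theta_k-\Theta_{k-1})\Big)+o(1).
\]
Let $\Delta_k=D_q(q_k)=T_k-\zeta_kq_k=T_{k+1}-\zeta_{k+1}q_k$, so that $\Theta_0=1/\Delta_0$. For $k\ge1$, the terms containing $\Theta_k$ add up to $(\zeta_k^{-1}-\zeta_{k+1}^{-1})(\log\Theta_k-\Delta_k\Theta_k)$. This is largest at $\Theta_k=1/\Delta_k$. At these values the terms without logarithms cancel, leaving
\[
\log\Delta_{r-1}+\sum_{k=1}^{r-1}\frac1{\zeta_k}\log\frac{\Delta_{k-1}}{\Delta_k}=2S(q).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:sym}
If $\cG$ preserves the law of $\phi$, the minimum in Theorem \ref{thm:free} is attained at an invariant path.
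\end{corollary}
\begin{proof}
Fix $j$ and a measurable $h:[1,2]\to[-1,1]$. With probability $\eps$, replace $\phi$ by
\[
-|x|^2/2L-s\,h(L)\,x_j^2/2,\qquad L\text{ uniform on }[1,2],\quad|s|\le\tfrac14 .
\]
By Theorem \ref{thm:free} the new minimum is convex in $s$, being a limit of convex functions. Every minimizer $q$ at $s=0$ supplies a smooth function of $s$ that touches it from above at $0$. All these functions must have the same derivative there. By \eqref{Vquad}, and since $h$ is arbitrary, all minimizers share the function $L\mapsto\int_0^1(L+D_{q_j})^{-2}dt$ on $[1,2]$.

This function is analytic, and its expansion at infinity gives all moments of $D_{q_j}$. The moments determine the monotone function $D_{q_j}$, and hence $q_j$. So the minimizer at $s=0$ is unique, and therefore invariant. Let $\eps\to0$ and use compactness and the lower semicontinuity of $S$.
\end{proof}

\subsection{From the free energy to exact memorization}

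The free energy produces approximate solutions. To make them exact we gain a margin and then correct the errors. In this section $u_k$ is the recursion that defines $U_K(\theta)$.

\begin{lemma}\label{lem:lip}
The function $u_k+\frac12|\cdot|^2_{L^{(k)}}$ is convex, and $\sqrt{-2u_k}$ is $1$-Lipschitz for the norm $|\cdot|_{L^{(k)}}$.
\end{lemma}
\begin{proof}
Call the first function $\psi_k$. For $k=r$ it is a supremum of affine functions. Completing the square shows that, up to a constant, $\psi_{k-1}(x)=c_k^{-1}\log\E e^{c_k\psi_k(bx+b'Z)}$ for some vectors $b,b'$. This is convex by H\"older's inequality. At a point of differentiability, $0\ge u_k(x+v)\ge u_k(x)+\nabla u_k(x)\cdot v-\frac12|v|^2_{L^{(k)}}$. Optimizing over $v$ gives $\sum_jL^{(k)}_j(\partial_ju_k)^2\le-2u_k$, which is the Lipschitz bound.
\end{proof}

For $M\ge1$, let $k=k(M)$ be the number of exponents that are at most $M$. Then
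\begin{equation}\label{cut}
L^{(k)}_j\ge M(1-p_{k,j}),\qquad 1/L^{(k)}_j\le2W_je^{2MW_j},\qquad
u_k(x)\ge\frac1M\log\PP\big(x+\sqrt{1-p_k}\,Z\in K\big).
\end{equation}
The first and third bounds follow by lowering the later exponents to $M$. The second follows from $1/D_j(0)\le2W_j$ and $\log(D_j(0)/L_j^{(k)})\le M\int_0^1dt/D_j$.

Let $\alpha_*\ge\alpha_c(d)$ be the infimum \eqref{cap} over invariant parameters. The compact sets
\[
K^\delta=\{x:\ |x|\le1/\delta,\ \dist(x,K^c)\ge\delta\}
\]
increase to $\operatorname{int}K$ as $\delta\downarrow0$, and $\cG$ preserves their laws.

\begin{lemma}\label{lem:margin}
If $\alpha<\alpha_*$, there is $\delta>0$ such that $\alpha U_{K^\delta}(\theta)\le W(\theta)$ for all invariant $\theta$.
\end{lemma}
\begin{proof}
Normalize $W(\theta)=1$, so that $W_j\le d$. Fix $\eta>0$ with $1/\alpha_*+4\eta\le1/\alpha$. Define $U^M_K$ like $U_K$, but start the recursion at level $k=k(M)$ from $-\frac12\dist_{L^{(k)}}(\cdot,K)^2$.

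Insert the missing variance $1-p_k$ as a new first level with exponent $0$. This gives an invariant parameter with $W\le1+1/(2M)$, by \eqref{cut}. The inserted Gaussian has mean squared $|\cdot|_{L^{(0)}}$-norm at most $d/M$. So Lemma \ref{lem:lip} gives
\[
\sqrt{2U_K^M}\le\sqrt{(2+1/M)/\alpha_*}+\sqrt{d/M}.
\]
Hence there is $M_1$ with $U^M_K\le1/\alpha_*+\eta$ for all $M\ge M_1$.

For fixed $M$, $U^M_{K^\delta}\to U_K^M$ uniformly in $\theta$. Indeed, by \eqref{cut} the weights $\lambda_j=1/L_j^{(k)}$ stay in a compact cube. The function $\inf_{b\in K}\sum_j\lambda_j(x_j-b_j)^2$ is continuous in $(x,\lambda)$, including where some $\lambda_j=0$, because it is upper semicontinuous, monotone and homogeneous in $\lambda$. The same holds for $K^\delta$. By Dini's theorem the terminal functions converge locally uniformly, and Lemma \ref{lem:cont} applies.

Given $M_i$, choose $\delta_i\le1$ such that $U^{M_i}_{K^{\delta_i}}\le1/\alpha_*+2\eta$ for all our $\theta$. Then choose $M_{i+1}>M_i$ with $\log\PP(|Z|\le\delta_i/2)\ge-\eta M_{i+1}$. Do this for $i\le\lceil d/\eta\rceil$, and put $\delta=\min_i\delta_i/2$.

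Now fix $\theta$. Since $\sum_jW_j=d$, there is an $i$ such that $k=k(M_i)$ and $l=k(M_{i+1})$ satisfy $\frac12\sum_j\int_{p_{k,j}}^{p_{l,j}}dt/D_j\le\eta$. For $b\in K^{\delta_i}$, the ball of radius $\delta_i/2$ about $b$ lies in $K^\delta$. Let $u^b$ be the recursion for this ball. The function $u_l^b+\frac12|\cdot-b|^2_{L^{(l)}}$ is convex and symmetric about $b$. It is therefore at least $u^b_l(b)$, and $u^b_l(b)\ge-\eta$ by \eqref{cut}. By \eqref{quad},
\[
u_k^b\ge-\tfrac12|\cdot-b|^2_{L^{(k)}}-2\eta .
\]
The recursion for $K^\delta$ dominates every $u^b$. Taking the supremum over $b$ gives $U_{K^\delta}\le U^{M_i}_{K^{\delta_i}}+2\eta\le1/\alpha$.
\end{proof}

\begin{lemma}[Kashin decomposition]\label{lem:kashin}
Let $G$ be a standard Gaussian $m\times N$ matrix with $m=O(N)$. There is a constant $B$ such that, with probability tending to one, every $b\in\R^m$ can be written as $Gv+e$ with $|v|,\|e\|_\infty\le B|b|/\sqrt N$.
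\end{lemma}
\begin{proof}
For $k\le N$, the singular values of a standard Gaussian $k\times N$ matrix lie within $\sqrt k+t$ of $\sqrt N$, except with probability $2e^{-t^2/2}$ \cite{DS}. So $\|G\|\le C\sqrt N$ with high probability. By a union bound, for a small $\kappa>0$ every set of at most $\kappa N$ rows also has least singular value at least $\sqrt N/2$.

Split $y\in\R^m$ as $y'+y''$, where $y'$ holds the $\lfloor\kappa N\rfloor$ entries of largest modulus. Then $|y''|\le\|y\|_1/\sqrt{\kappa N}$ and $\sqrt N|y'|\le2|G^Ty|+2C\sqrt N|y''|$. Hence $\sqrt N|y|\le B(|G^Ty|+\|y\|_1)$. This is the claimed inclusion of convex sets, written in terms of support functions.
\end{proof}

We can now collect these steps into the main theorem.

\begin{theorem}\label{thm:main}
Under the assumptions of Section \ref{sec:ass},
\[
\lim_{n\to\infty}\PP(\text{the patterns are memorized})=\begin{cases}1,&\alpha<\alpha_c(d),\\0,&\alpha>\alpha_c(d).\end{cases}
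\]
The infimum in \eqref{cap} may be restricted to invariant parameters.
\end{theorem}
\begin{proof}
We prove failure for $\alpha>\alpha_c(d)$ and success for $\alpha<\alpha_*$. This also forces $\alpha_*=\alpha_c(d)$.

\textbf{\emph{(i) Failure.}} Choose $\theta$ and $\eps>0$ with $\Delta=\alpha U(c,p,L+\eps\mathbf1)-W(c,p,L)>0$. For large $\beta$, let $\phi=-\frac\beta{2\eps}\dist(\cdot,K)^2$. Let $q$ be the path of the recursion with exponents $c_k/\beta$ and variances $(1-L/\beta)(p_k-p_{k-1})$, followed by a last level with exponent $1$ and variance $L/\beta$. By Laplace's method,
\[
\beta^{-1}\log\E e^{\phi(x+\sqrt{L/\beta}\,Z)}\to-\tfrac12\dist_{L+\eps\mathbf1}(x,K)^2
\]
locally uniformly, with a uniform quadratic bound. So $V(q)/\beta\to-U(c,p,L+\eps\mathbf1)$. The definition of $S$ gives $S(q)/\beta\to W(\theta)$. By Theorem \ref{thm:free}, the limit of $\frac1n\log\cZ$ is at most $-\beta\Delta/2$ for large $\beta$.

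Suppose a solution exists. The weights within $\beta^{-1/2}$ of it in every block have measure at least $(3\sqrt\beta)^{-n}$. With high probability the $d$ pattern matrices have norms $O(\sqrt n)$, and then $H\ge-Cn/\eps$ at those weights. So $\frac1n\log\cZ\ge-C/\eps-\log(3\sqrt\beta)$. For large $\beta$ this event has vanishing probability.

\textbf{\emph{(ii) Success.}} Take $\delta$ from Lemma \ref{lem:margin} and $\phi=-\frac\beta2\dist(\cdot,K^\delta)^2$. For an invariant grid path $q$, put $\theta=(\zeta,q,\beta^{-1}\mathbf1)$. Then
\[
V(q)=-U_{K^\delta}(\theta),\qquad S(q)\ge S_{1/\beta}(q)=W(\theta)-\tfrac12\log(1+\beta).
\]
By Corollary \ref{cor:sym} and Lemma \ref{lem:margin}, the limit of $\frac1n\log\cZ$ is at least $-\frac12\log(1+\beta)$. So, given $\eps>0$ and taking $\beta$ large, with high probability there are $\sigma$ and $b_i\in K_i^\delta$ with $\sum_i|b_i-X_i\sigma|^2\le\eps^2N$.

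Lemma \ref{lem:kashin} gives, in each block, a vector $v_j$ with $|v_j|\le B\eps$ and $|X_{ij}\cdot(\sigma_j+v_j)-b_{ij}|\le B\eps$ for all $i$. Put $\sigma_j'=(\sigma_j+v_j)/|\sigma_j+v_j|$. Since $|b_i|\le1/\delta$, we get $|X_i\sigma'-b_i|<\delta$ for all $i$ when $\eps$ is small. Thus $X_i\sigma'\in K_i$ for all $i$.
\end{proof}

\section{Using the capacity formula}

\subsection{The fl RDT form}\label{sec:rdt}

Take common parameters with $0=c_1<\dots<c_r$, and number the levels of \cite{Sto} in reverse order. The functional in \cite[Theorem 2]{Sto} has further variables $\gamma,\gamma^{(p)}>0$ and $0=\mathsf q_0\le\dots\le\mathsf q_r=1$. Let $\Theta$ be continuous, with slope $c_k$ on $[\mathsf q_{k-1},\mathsf q_k]$ and $\Theta(1)=2\gamma^{(p)}$. The functional is finite when $\Theta>0$. After evaluating its quadratic Gaussian integral, it reads
\begin{equation}\label{psi}
\bar\psi=\frac12\sum_kc_k(p_k\mathsf q_k-p_{k-1}\mathsf q_{k-1})-\gamma^{(p)}-\frac12\int_0^1\frac{dt}{\Theta(t)}+\gamma+\alpha U(c,p,2\gamma).
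\end{equation}
Stationarity in $\mathsf q$ and $\gamma^{(p)}$ says that $p_k=\int_0^{\mathsf q_k}\Theta^{-2}$ for all $k$. Put $L=1/(2\gamma^{(p)})$ and $s=\int_0^t\Theta^{-2}$. Then $1/\Theta(t)=D(s)$, so the integral in \eqref{psi} equals $2W$. The sum equals $\int s\,d\Theta-\int t\,dD=2\gamma^{(p)}-L$. With $\gamma_0=\gamma-L/2$, we obtain
\begin{equation}\label{red}
\bar\psi=\gamma_0+\big[\alpha U(c,p,L+2\gamma_0)-W(c,p,L)\big].
\end{equation}
The condition $\mathsf q_r=1$ becomes $\int_0^1D^{-2}=1$. This is stationarity of \eqref{red} in $L$ at fixed $\gamma$, so we may treat $L$ as a free variable. Let $\hat\psi=\inf_{\gamma_0>0}\sup_{r,c,p,L}\bar\psi$ be the optimized value of \eqref{red}.

\begin{corollary}\label{cor:rdt}
If \eqref{psi} is positive at any stationary point, at any level $r$, then memorization fails with probability tending to one. If $\cG$ is transitive and $\alpha\ne\alpha_c(d)$, then
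\[
\hat\psi>0\quad\Longleftrightarrow\quad\PP(\text{the network fails to memorize})\to1 .
\]
\end{corollary}
\begin{proof}
Stationarity of \eqref{psi} under joint scaling of $(c,\gamma,\gamma^{(p)})$ makes the two terms of \eqref{red} equal. So $\bar\psi>0$ gives $\gamma_0>0$ and $\alpha U(c,p,L)\ge\alpha U(c,p,L+2\gamma_0)>W(c,p,L)$. Hence $\alpha>\alpha_c(d)$.

If $\alpha<\alpha_c(d)$, the bracket in \eqref{red} is nonpositive for all $\gamma_0>0$, and $\hat\psi\le0$. If $\alpha>\alpha_c(d)$ and $\cG$ is transitive, the bracket equals some $\Delta>0$ for some common $\theta$ and some $\gamma_0=\eps>0$. Rescaling gives $\hat\psi\ge\inf_{\gamma_0>0}(\gamma_0+\eps\Delta/\gamma_0)>0$. Apply Theorem \ref{thm:main}.
\end{proof}

Take $w=(-\mathbf1,\mathbf1)$, as in \cite{Sto}. A transitive $\cG$ exists for every $f$ when the labels are uniform, and for all labels when $f$ is odd. In the remaining cases there are two orbits. For common parameters $U$ does not depend on the label.

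We return to the three qualifications made in the introduction. First, a stationary point with $\bar\psi=0$ has $\alpha=W/U$, so each level gives an upper bound on the capacity. The tables of \cite{Sto} show that these bounds vary with $r$, so one must optimize. Second, at $\alpha=\alpha_c$ the outcome depends on $m-\alpha n$ already for one neuron \cite{Wendel}.

Third, common parameters can fail without symmetry. Take $w=(-1,1)$, labels $1$, and $f=1_{[1,\infty)}$. Then $K=(-\infty,1)\times[1,\infty)$, and the network splits into two perceptrons with capacities $\alpha_1\ge2>\alpha_2>0$. Its capacity is $\alpha_2/2$. Since $U$ is additive here, common parameters give at least $(1/\alpha_1+1/\alpha_2)^{-1}$, which is larger.

\subsection{Wide hidden layers}\label{sec:wide}

Let $d$ be even and $w=(-\mathbf1,\mathbf1)$, with halves of equal size. Let $f$ be nonconstant and locally Lipschitz, with $f'$ of polynomial growth. Scale it so that $\E f'(Z)^2=1$. For standard Gaussians $Z,Z_t$ with correlation $t$, put $\xi(t)=\Cov(f(Z),f(Z_t))$. The Hermite expansion shows that $\xi$ is strictly increasing and convex on $[0,1]$, with $\xi'(t)=\E f'(Z)f'(Z_t)\le\xi'(1)=1$.

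For a common $\theta$, let $-U_\infty(\theta)$ be the value of the scalar recursion with exponents $c_k$, variances $\xi(p_k)-\xi(p_{k-1})$, and terminal function $-x_-^2/2L$. Here $x_-=\max(-x,0)$. These variances are the $\bar b_k^2$ of \cite{Sto}.

\begin{theorem}\label{thm:wide}
For every label distribution, $\displaystyle\lim_{d\to\infty}\alpha_c(d)=\alpha_c(\infty):=\inf_{\theta\ \mathrm{common}}W(\theta)/U_\infty(\theta)$.
\end{theorem}
\begin{proof}
Put $\Lambda(x)=d^{-1/2}\sum_jw_jf(x_j)$. The two labels are handled alike, so take $K=\{\Lambda>0\}$. The argument also applies to $\{\Lambda\ge0\}$. Let $g$ be standard Gaussian in $\R^d$, and write $o_P(1)$ for terms that vanish in probability as $d\to\infty$. For every $B$,
\begin{equation}\label{lin}
\sup_{|v|\le B}|\Lambda(g+v)-\Lambda(g)-\nabla\Lambda(g)\cdot v|=o_P(1).
\end{equation}
To see this, let $e_\eps(x)=\sup_{0<|t|\le\eps}|(f(x+t)-f(x))/t-f'(x)|$. The coordinates with $|v_j|\le\eps$ contribute at most $B(\frac1d\sum_je_\eps(g_j)^2)^{1/2}$, and $\E e_\eps(Z)^2\to0$ as $\eps\to0$. There are at most $B^2/\eps^2$ other coordinates. With high probability each contributes at most $d^{-1/2}(\log d)^C$.

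\medskip\noindent\textbf{\emph{(i) Upper bound.}} Since $\Lambda(g)$ is tight and $|\nabla\Lambda(g)|\to1$, \eqref{lin} gives $\dist(g,K)=\Lambda(g)_-+o_P(1)$. A tight sequence of uniformly Lipschitz functions of $g$ has bounded moments, by Gaussian concentration. Fix a common $\theta$. By the central limit theorem, the values of $\Lambda$ at finitely many replicas are asymptotically centered Gaussians. Replicas that share $k$ levels have covariance $\xi(p_k)$. Lemma \ref{lem:cont} gives $U(\theta)\to U_\infty(\theta)$, and so $\limsup\alpha_c(d)\le\alpha_c(\infty)$.

\medskip\noindent\textbf{\emph{(ii) Lower bound.}} By Theorem \ref{thm:main}, it suffices to consider parameters $\theta=\theta_d$ that are constant on each half, with $W=1$ and hence $W_j\le2$. We must show $\limsup U(\theta)\le1/\alpha_c(\infty)$. By continuity we may take the exponents positive, with rational ratios.

Fix $\eta\in(0,1)$, then $t_0<1$ with $\xi'(t_0)\ge1/(1+\eta)$, and then a large $M$. Put $k=k(M)$ and write $g=x+\sqrt{1-p_k}\,Z$, with $x\sim\mathcal N(0,\operatorname{diag}p_k)$ independent of $Z$. Set
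\[
\bar\Lambda(x)=\E[\Lambda(g)\mid x],\qquad\bar\xi_l=\frac1d\sum_j\xi(p_{l,j}),\qquad s^2=\xi(1)-\bar\xi_k,\qquad\ell=\frac1d\sum_jL^{(k)}_j .
\]
Then $\E\bar\Lambda^2\le1$, and the conditional variance of $\Lambda(g)$ is $s^2+o_P(1)$. By \eqref{cut}, $s^2\le s_1^2:=\min(1,\ell/M)$ and $L_j^{(k)}\ge e^{-4M}/4$. So $\sqrt{-2u_k}$ is Lipschitz uniformly in $d$, and $u_k(x)$ has bounded moments as soon as it is tight. Passing to subsequences, there are two cases.

\emph{Case 1: $p_{k,j}\le t_0$ on one half.} Then $s^2\ge s_0^2:=(\xi(1)-\xi(t_0))/2>0$. The last bound in \eqref{cut} and the conditional central limit theorem give $-u_k(x)\le C(1+\bar\Lambda^2/s_0^2)/M+o_P(1)$. By Jensen's inequality, $U(\theta)\le-\E u_k(x)\le\eta+o(1)$ if $M$ is large.

\emph{Case 2: $p_{k,j}>t_0$ for all $j$.} Put $\lambda=(1+\eta)(\bar\Lambda_-+2s_1)$ and $v_j=\lambda\,(L_j^{(k)}/\ell)\,\partial_j\bar\Lambda(x)$. Since $L_j^{(k)}/\ell\le2$, the law of large numbers shows that $|v|$ is tight and that
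\[
\nabla\Lambda(g)\cdot v\ge\bar\Lambda_-+2s_1-o_P(1),\qquad|v|^2_{L^{(k)}}\le\lambda^2/\ell+o_P(1).
\]
By \eqref{lin} and Chebyshev's inequality, $\PP(g+v\in K\mid x)\ge\frac12$ with probability tending to one. Then $u_k(x+v)\ge-(\log2)/M$ by \eqref{cut}. Lemma \ref{lem:lip} gives $\sqrt{-2u_k(x)}\le(1+\eta)\bar\Lambda_-/\sqrt\ell+C/\sqrt M+o_P(1)$. For large $M$, therefore,
\[
-u_k(x)\le(1+\eta)^3\,\bar\Lambda_-^2/2\ell+\eta+o_P(1).
\]
The first $k$ exponents are at most $M$, so Lemma \ref{lem:cont} and the central limit theorem for $\bar\Lambda$ apply uniformly. Using also convexity in the terminal function,
\[
U(\theta)\le(1+\eta)^3U'+\eta+o(1).
\]
Here $-U'$ is the value of the scalar recursion with variances $\bar\xi_l-\bar\xi_{l-1}$, started at level $k$ from $-x_-^2/2\ell$.

It remains to show $U'\le1/\alpha_c(\infty)$. Let $\bar L=\frac1d\sum_jL_j$. Define $U''$ like $U'$, but start at level $r$ from $-x_-^2/2\bar L=\inf_{b\ge0}(bx+b^2\bar L/2)$. Propagate each of these affine functions and use $\xi'\le1$. At level $k$ the recursion is then at most $\inf_{b\ge0}(bx+b^2\ell/2)=-x_-^2/2\ell$. Hence $U'\le U''$.

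Finally we merge the two halves. By homogeneity assume $c_r=1$, and let $q_+,q_-$ be their grid paths. Let $\bar q$ be the path whose distribution, for uniform $u$, is the average of their distributions. Together with $\bar L$ it defines a common parameter $\bar\theta$ with $\bar D=(D_++D_-)/2$. By convexity, $W(\bar\theta)\le W(\theta)$. The top $1-u$ of a distribution has the largest integral among its parts of mass $1-u$, so
\[
\int_u^1\xi(\bar q)\ge\int_u^1\frac{\xi(q_+)+\xi(q_-)}2\qquad\text{for all }u .
\]
Lemma \ref{lem:order}, with variances divided by $\xi(1)$, gives $U''\le U_\infty(\bar\theta)\le W(\theta)/\alpha_c(\infty)$. Let $\eta\to0$.
\end{proof}

The theorem covers the ReLU, quadratic, erf and tanh activations. The choice $r=1$, $c_1=0$ gives the bound $2/\xi(1)$. This is $2\pi/(\pi-1)$ for ReLU and $4$ for the quadratic, the first-level values of \cite{Sto}.

\section{Conclusion}

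We proved that the capacity of a treelike network is the ratio \eqref{cap}, and that it converges to the scalar formula of \cite{Sto} as the width grows. The free energy was computed from two facts. Successive conditional overlaps are almost uncorrelated and yet close to each other, so they concentrate. Deleting a dimension is bounded by adding a pattern with a quadratic potential. We have not addressed whether finitely many levels ever attain the infimum for these activations, or how fast the levels converge.

\begin{thebibliography}{99}\small

\bibitem{ASS} M.~Aizenman, R.~Sims, and S.~L. Starr. Extended variational principle for the Sherrington--Kirkpatrick spin-glass model. \emph{Phys. Rev. B}, 68:214403, 2003.

\bibitem{AMZ} B.~L. Annesi, E.~M. Malatesta, and F.~Zamponi. Exact full-RSB SAT/UNSAT transition in infinitely wide two-layer neural networks. \emph{SciPost Phys.}, 18:118, 2025.

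\bibitem{AL} P.~M. Aronow and P.~Lopatto. The negative spherical perceptron: capacity, isostatic jamming, and full replica symmetry breaking. Preprint, 2026, as cited in \cite{CM}.

\bibitem{BMZ} C.~Baldassi, E.~M. Malatesta, and R.~Zecchina. Properties of the geometry of solutions and capacity of multilayer neural networks with rectified linear unit activations. \emph{Phys. Rev. Lett.}, 123:170602, 2019.

\bibitem{BS} E.~Bolthausen and A.-S. Sznitman. On Ruelle's probability cascades and an abstract cavity method. \emph{Comm. Math. Phys.}, 197:247--276, 1998.

\bibitem{CM} H.-B. Chen and J.-C. Mourrat. On Hamilton--Jacobi equations and perceptron models. arXiv:2611.20870, 2026.

\bibitem{Cover} T.~Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Trans. Electron. Comput.}, EC-14:326--334, 1965.

\bibitem{DS} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 317--366, 2001.

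\bibitem{Eldan} R.~Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields}, 176:737--755, 2020.

\bibitem{EK} F.~Engler and J.~Ko. Synchronization of enriched spin glasses. arXiv:2611.03587, 2026.

\bibitem{Gardner} E.~Gardner. The space of interactions in neural network models. \emph{J. Phys. A}, 21:257--270, 1988.

\bibitem{GG} S.~Ghirlanda and F.~Guerra. General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity. \emph{J. Phys. A}, 31:9149--9155, 1998.

\bibitem{LV} Y.~Lyubarskii and R.~Vershynin. Uncertainty principles and vector quantization. \emph{IEEE Trans. Inform. Theory}, 56:3491--3501, 2010.

\bibitem{Mourrat} J.-C. Mourrat. Nonconvex interactions in mean-field spin glass models. \emph{Probab. Math. Phys.}, 2:281--339, 2021.

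\bibitem{OAI} OpenAI. The free energy of the spherical random perceptron. Preprint, github.com/openai/math, September 2026.

\bibitem{OAIjam} OpenAI. Microscopic jamming in the negative spherical perceptron. Preprint, github.com/openai/math, September 2026.

\bibitem{PanDiff} D.~Panchenko. On differentiability of the Parisi formula. \emph{Electron. Commun. Probab.}, 13:241--247, 2008.

\bibitem{PanBook} D.~Panchenko. \emph{The Sherrington--Kirkpatrick Model}. Springer, 2013.

\bibitem{PT} D.~Panchenko and M.~Talagrand. On one property of Derrida--Ruelle cascades. \emph{C. R. Math. Acad. Sci. Paris}, 345:653--656, 2007.

\bibitem{ST} M.~Shcherbina and B.~Tirozzi. Rigorous solution of the Gardner problem. \emph{Comm. Math. Phys.}, 234:383--422, 2003.

\bibitem{StoRDT} M.~Stojnic. Fully lifted random duality theory. arXiv:2312.00070, 2023.

\bibitem{Sto} M.~Stojnic. Exact capacity of the wide hidden layer treelike neural networks with generic activations. arXiv:2402.05719, 2024.

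\bibitem{Tal} M.~Talagrand. Free energy of the spherical mean field model. \emph{Probab. Theory Related Fields}, 134:339--382, 2006.

\bibitem{Wendel} J.~G. Wendel. A problem in geometric probability. \emph{Math. Scand.}, 11:109--111, 1962.

\bibitem{ZP} J.~A. Zavatone-Veth and C.~Pehlevan. Activation function dependence of the storage capacity of treelike neural networks. \emph{Phys. Rev. E}, 103:L020301, 2021.

\end{thebibliography}
\end{document}
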